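\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\DIST}{\mathrm{DIST}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{Adaptive step sizes for factored gradient descent at every width: faster rates and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Qiao \cite{qiao} proposed an adaptive step size for minimizing $f(UU^T)$ over $U\in\mathbb R^{n\times r}$, where $f$ is smooth and strongly convex. The guarantee is $O(K\log(1/\eps))$ iterations, where $K$ is the condition number of the factored problem. It needs an estimate of the distance to the solution, and it is empty when $r$ exceeds the rank of the solution. We give a step size rule that needs neither this distance nor the optimal value. It keeps the above rate at the exact rank, and at every larger width it takes $O(K\log^2(1/\eps))$ iterations, with an explicit basin and explicit constants that do not depend on $n$. At high accuracy, a variant lowers $K$ to $K^{0.787}$ in both bounds, and to $\sqrt K$ for quadratic $f$. Finally, we prove that $\log^2(1/\eps)$ is the optimal dimension-free order, even for real step sizes chosen with full knowledge of the problem.
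\end{abstract}

\section{Introduction}
Let $f$ be a convex function of a symmetric $n\times n$ matrix, and let $X^*$, of rank $r^*\ge1$, minimize $f$ over $X\succeq0$. For a width $r\ge r^*$ we study the factored problem
\[
\min_{U\in\mathbb R^{n\times r}}\ g(U),\qquad g(U)=f(UU^T),
\]
and the iteration
\begin{equation}\label{gd}
U_{k+1}=U_k-\eta_k\nabla f(U_kU_k^T)U_k .
\end{equation}
With a constant step, this is Factored Gradient Descent (FGD) \cite{bks}. In applications such as matrix sensing, $r^*$ is seldom known and one takes $r>r^*$. A constant step then converges only sublinearly \cite{xdd}. We ask how much can be gained by choosing the scalars $\eta_k$ well. There are three contributions.

\begin{enumerate}
\item We give a monotone step size rule that uses only $r$ and the curvature bounds of $f$. For $r=r^*$ it has the worst-case contraction of \cite{qiao}, on a larger ball and without a distance estimate. For every $r\ge r^*$ it takes $O(\log^2(1/\eps))$ iterations, with explicit constants.
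\item By inserting blocks of silver or Chebyshev steps, we lower the exponent of the condition number from $1$ to $0.787$, and to $1/2$ for quadratic $f$, when $\eps$ is small.
\item We show that no step sizes have a dimension-free bound $o(\log^2(1/\eps))$. This holds already for $r=2$, $r^*=1$ and nearly perfectly conditioned $f$.
\end{enumerate}

\subsection{Comparison with existing results}
For $r=r^*$, the worst-case rate in \cite{qiao} is that of FGD. The radius in our Theorem \ref{t1}(a) has the order already obtained for a constant step in \cite{park}. Momentum \cite{ll,zcg} and preconditioning \cite{tmc,zfz} give faster rates by changing the search direction. In particular, the preconditioned method of \cite{zfz} converges linearly for $r>r^*$ when $\nabla f(X^*)=0$. Theorem \ref{t3} shows that no choice of scalar steps can match it.

For \eqref{gd} with $r>r^*$, the closest result is that of Davis, Drusvyatskiy and Jiang \cite{ddj}. They alternate short steps with a long Polyak step and obtain $O(\log^2(1/\eps))$ under fourth-order growth, which includes matrix sensing; see also \cite{ding}. Their theorem uses higher derivatives and holds in an unspecified neighborhood. It also needs the optimal value: with only a lower bound on that value, the count becomes $O(\log^3(1/\eps))$ \cite[Remark 2.3]{dd}. For the factored problem, we remove this third logarithm, assume only a Lipschitz gradient, quantify the basin, accelerate the short steps, and prove that the second logarithm is necessary.

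Several ideas are borrowed. Mixing short and long steps at a quartic minimum comes from \cite{ddj}. Tracking a projection of the gradient during the short steps comes from Davis and Drusvyatskiy \cite{dd}, whose argument is for convex objectives, which $g$ is not. Our trial step has the form of rescaled gradient descent \cite{wmw}, and it is checked by Armijo's test. The blocks are those of Altschuler and Parrilo \cite{ap} and of Young \cite{young}. Recent lower bounds such as \cite{jh} concern schedules fixed before the objective is chosen; ours fixes the objective first.

\subsection{Roadmap}
Section 2 fixes the assumptions and Section 3 defines the step sizes. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6. Section 7 works out an example, and Section 8 concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Let $\mathcal B(X',X)=f(X')-f(X)-\ip{\nabla f(X)}{X'-X}$. We assume that $f$ is convex and differentiable on the symmetric matrices, and that for some $0<m\le M$,
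\begin{equation}\label{curv}
\tfrac m2\|Z\|^2\le\mathcal B(X+Z,X)\le\tfrac M2\|Z\|^2\qquad\text{whenever }\rank Z\le2r .
\end{equation}
This covers the $m$-strongly convex, $M$-smooth functions of \cite{qiao}, and also least squares under a restricted isometry of order $2r$.

Let $\sigma_1$ and $\sigma$ be the largest and the smallest positive eigenvalue of $X^*$, and let $S=\nabla f(X^*)$. Optimality gives $S\succeq0$ and $SX^*=0$. We assume neither $S=0$ nor strict complementarity. Put $\mu=m\sigma$ if $r=r^*$ or $S=0$. Otherwise put $\mu=\min\{m\sigma,\gamma\}$, where $\gamma$ is the smallest positive eigenvalue of $S$. Define
\[
\kappa=M/m,\qquad \Lambda=M\sigma_1+\|S\|_2,\qquad K=\Lambda/\mu .
\]
Thus $K=\kappa\sigma_1/\sigma$ when $S=0$.

A \emph{solution} is a matrix $\bar U\in\mathbb R^{n\times r}$ with $\bar U\bar U^T=X^*$, and $\DIST(U)$ is the distance from $U$ to the set of solutions. With a factor $U$ we associate
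\[
X=UU^T,\qquad E=X-X^*,\qquad G=\nabla f(X),\qquad D=GU=\tfrac12\nabla g(U),
\]
\[
F=g(U)-f(X^*),\qquad \rho(U)=\sqrt{2F/m}.
\]
Subscripts and primes on $U$ carry over to these quantities. Since $F=\ip SX+\mathcal B(X,X^*)$, we have $\|E\|\le\rho(U)$. Finally, $J_WY=WY^T+YW^T$ for $W,Y\in\mathbb R^{n\times r}$, so that $\|J_WY\|\le2\|W\|_2\|Y\|$.

\section{Adaptive Gradient Descent}
\paragraph{Basic rule.} The short step is that of FGD,
\[
\eta=\frac1{16(M\|X_0\|_2+\|G_0\|_2)} .
\]
We stop if $D_k=0$. Otherwise we form an error estimate and a trial step,
\[
\hat\rho_k=2\Big(\frac{\sqrt r\,\|D_k\|^2}{m^2}\Big)^{1/3},\qquad h_k=\frac1{100\kappa M\hat\rho_k}.
\]
The computable number $\hat\rho_k$ takes the place of the distance estimate in \cite{qiao}. We say that a step $t>0$ \emph{passes} at $U$ if
\begin{equation}\label{armijo}
g(U-tD)\le g(U)-t\|D\|^2 .
\end{equation}
The rule is to take $\eta_k=h_k$ if $h_k>\eta$ and $h_k$ passes at $U_k$, and $\eta_k=\eta$ otherwise.

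\paragraph{Accelerated rule.} Let $p=1/2$ if $f$ is quadratic, and $p=\log_{1+\sqrt2}2<0.787$ otherwise. We use the following known result. There are $b=O(K^p\log(4K))$ positive steps $\beta_1,\dots,\beta_b$, with $\Lambda\beta_i$ depending only on $K$, that reduce the distance to the minimizer of any $\mu$-strongly convex, $2\Lambda$-smooth function by the factor $1/(16K^2)$. These are the silver steps \cite{ap}. For $p=1/2$ they are the Chebyshev steps, and the statement is for quadratics \cite{young}. In either case they reduce the gradient norm by the factor $1/(8K)$.

A \emph{block} runs \eqref{gd} with these $b$ steps. It is discarded if it increases $g$, and discarded steps are still counted. Given $\eps$, let $j=\lceil\log(\sigma/\eps)/\log(4K)\rceil$. The accelerated rule takes $j$ basic steps and then repeats \emph{rounds}, each made of $j$ blocks followed by $j$ basic steps.

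\paragraph{Initialization.} We use one of two conditions:
\begin{align}
&r=r^*\quad\text{and}\quad\DIST(U_0)\le\tfrac1{10}\sqrt{\sigma/\kappa},\label{i1}\\
&r\ge r^*\quad\text{and}\quad\rho(U_0)\le\sigma/(4\sqrt\kappa).\label{i2}
\end{align}
The radius in \eqref{i1} is $10\sqrt\kappa\,\sigma_1/\sigma$ times the radius in \cite{qiao}.

\section{Theorems}
Put $\theta=1/(400\kappa^2\sqrt r)$.

\begin{thm}\label{t1}
Run the basic rule.

(a) Under \eqref{i1}, every step satisfies $\eta_k\ge\eta\ge1/(24\Lambda)$ and
\[
\DIST(U_{k+1})^2\le\Big(1-\frac{3m\sigma\eta_k}{10}\Big)\DIST(U_k)^2 .
\]

(b) Under \eqref{i2}, $F_k$ is nonincreasing, and whenever $F_k>0$,
\[
F_{k+N}\le(1-\theta)F_k\qquad\text{for }N=\Big\lceil500K\log\frac{\Lambda}{M\rho(U_k)}\Big\rceil .
\]
Hence, for $0<\eps<\rho(U_0)$, we have $\|X_T-X^*\|\le\eps$ for all
\[
T\ge\Big\lceil500K\log\frac\Lambda{M\eps}\Big\rceil\Big\lceil800\kappa^2\sqrt r\,\log\frac{\rho(U_0)}\eps\Big\rceil .
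\]
\end{thm}

\begin{thm}\label{t2}
There are an absolute constant $C$ and a number $\eps_0(K,r)>0$ with the following property. If \eqref{i1} or \eqref{i2} holds and $0<\eps\le\eps_0\sigma$, the accelerated rule reaches $\|X-X^*\|\le\eps$ in at most
\[
CK^p\log\frac\sigma\eps\quad\text{steps if }r=r^*,\qquad
C\kappa^2\sqrt r\,K^p\log^2\frac\sigma\eps\quad\text{steps if }r>r^* .
\]
\end{thm}

\begin{thm}\label{t3}
For each $\kappa_0>1$ there is $c>0$ such that the following instances exist for all sufficiently small $\eps$. Write $L=\log(1/\eps)$. In each instance $f$ is $C^\infty$ and satisfies \eqref{curv} for $Z$ of every rank, and
\[
\kappa\le\kappa_0,\qquad r^*=1,\qquad\sigma=1,\qquad n=O(L^6),\qquad\rho(U_0)=O(\sqrt\eps).
\]
Let $\eta_0,\dots,\eta_{T-1}$ be any real numbers for which \eqref{gd} gives $\|X_T-X^*\|\le\eps$.

(a) There is an instance with $r=2$ and $S=0$ on which $T\ge cL^2$.

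(b) There is a quadratic instance with $r=2$ and $S=0$ on which $T\ge cL^2/\log L$.

(c) Fix $0<\nu\le1$, and let $\eps$ also be small in terms of $\nu$. There is a quadratic instance with $r=3$ and $K=\Theta(1/\nu)$ on which $T\ge c\sqrt K\,L^2/\log L$, provided that $\eta_k\ge0$ and $\|X_k-X^*\|\le\nu$ for all $k$.
\end{thm}

\section{Analysis}
If $r>r^*$, then $\sigma_r(X^*)=0$, so the theorem of \cite{qiao} has radius zero and contraction factor one. Theorems \ref{t1}(b) and \ref{t3}(a) settle the dependence on $\eps$ in this case: over problems with $\kappa$, $K$ and $r$ bounded, the best worst-case number of steps is $\Theta(\log^2(1/\eps))$. If $r=r^*$, Theorem \ref{t2} improves the count $O(K\log(1/\eps))$ of \cite{qiao} at high accuracy, with no further assumption on $f$. For quadratic $f$, Theorem \ref{t3}(c) shows that the second bound of Theorem \ref{t2} is optimal in $K$ and $\eps$ together, up to a factor $\log\log(1/\eps)$, among nonnegative steps that stay near the solution.

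The upper and lower bounds describe the same mechanism. The surplus columns of $U$ see a quartic, and shrinking them takes about $\log(1/\eps)$ long steps. Each long step magnifies the error in the curved directions, and repairing this takes about $\log(1/\eps)$ short steps.

The results have limits. The accelerated rule needs $\mu$ and $\Lambda$, and we do not compute $\eps_0$, which may be very small. The hard instances depend on $\eps$, so Theorem \ref{t3} does not exclude better bounds whose constants grow with $n$.

\section{Proof}
We begin with four lemmas. For a symmetric matrix $\Gamma$, let $|\Gamma|$ be the maximum of $\ip\Gamma Z$ over symmetric $Z$ with $\|Z\|\le1$ and $\rank Z\le2r$. Then $\|\Gamma\|_2\le|\Gamma|$. Also $\|\Gamma W\|\le|\Gamma|\,\|W\|_2$ for $W\in\mathbb R^{n\times r}$, because $2\ip{\Gamma W}Y=\ip\Gamma{J_WY}$.

\begin{lem}\label{l1}
Let $\Gamma=\nabla f(X')-\nabla f(X)$. Then
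\[
|\Gamma|^2\le2M\min\{\mathcal B(X',X),\mathcal B(X,X')\}\le M\ip\Gamma{X'-X}.
\]
If $\rank(X'-X)\le2r$, then $|\Gamma|\le M\|X'-X\|$. In particular, $|G-S|\le M\|E\|\le M\rho(U)$.
\end{lem}
\begin{proof}
This is the usual cocoercivity argument. For $\rank Z\le2r$ and real $t$,
\[
0\le\mathcal B(X'-tZ,X)\le\mathcal B(X',X)-t\ip\Gamma Z+\tfrac M2t^2\|Z\|^2 .
\]
Minimize over $t$, and then exchange $X$ and $X'$. The two divergences add up to $\ip\Gamma{X'-X}$. The rest follows from \eqref{curv}.
\end{proof}

\begin{lem}\label{l2}
A step $t>0$ passes at $U$ if
\begin{equation}\label{pass}
t\big(\ip D{GD}+M\|J_UD\|^2+Mt^2\|D\|_2^2\|D\|^2\big)\le\|D\|^2 .
\end{equation}
Under \eqref{i1} or \eqref{i2}, we have $\frac1{24}\le\eta\Lambda\le\frac18$. At any $U$ with $\|E\|\le\sigma_1/4$, we then have $\eta(M\|X\|_2+\|G\|_2)\le\frac3{16}$, and $\eta$ passes.
\end{lem}
\begin{proof}
The step changes $X$ by $-tJ_UD+t^2DD^T$, which has rank at most $2r$. By \eqref{curv}, $g$ changes by at most
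\[
-2t\|D\|^2+t^2\ip D{GD}+Mt^2\|J_UD\|^2+Mt^4\|DD^T\|^2 .
\]
This proves the first claim.

If $\|E\|\le\sigma_1/4$, Lemma \ref{l1} puts $M\|X\|_2+\|G\|_2$ in $[\Lambda/2,3\Lambda/2]$. Both initial conditions imply $\|E_0\|\le\sigma_1/4$; for \eqref{i1}, use $\|E\|\le(2\sqrt{\sigma_1}+\DIST(U))\DIST(U)$. The bounds on $\eta$ follow. For $t=\eta$, the left side of \eqref{pass} is at most $(4\cdot\frac3{16}+(\frac3{16})^3)\|D\|^2\le\|D\|^2$.
\end{proof}

Below we use only that $\eta\Lambda\in[\frac1{24},\frac18]$, so the results can be restarted from a later iterate with the same $\eta$.

\begin{lem}\label{l3}
(i) Suppose $U=[\bar P+\Delta,\ V]$, where $\bar P\in\mathbb R^{n\times r^*}$ and $\bar P\bar P^T=X^*$. Let $\omega=\mathcal B(X^*,X)$. Then
\begin{equation}\label{reg}
\ip D{[2\Delta,\ V]}\ge F+\omega-\sqrt{2M\omega}\,\|\Delta\|^2 .
\end{equation}
(ii) If $\rho=\rho(U)\le\sigma/(4\sqrt\kappa)$, there is a solution $\bar U$ with $\|U-\bar U\|_2^2\le\frac54\rho$, and
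\begin{equation}\label{loj}
\|D\|^2\ge\frac{m^2\rho^3}{8\sqrt r}.
\end{equation}
If also $r=r^*$, then $\rho\le5\|D\|/(m\sqrt\sigma)$.
\end{lem}
\begin{proof}
(i) With $P=\bar P+\Delta$ we have $E=P\Delta^T+\Delta P^T-\Delta\Delta^T+VV^T$. So the left side of \eqref{reg} equals $\ip GE+\ip G{\Delta\Delta^T}$. The first term is $F+\omega$. For the second, use $S\succeq0$ and $|G-S|^2\le2M\omega$.

(ii) Choose a basis in which $X^*=\diag(\Sigma,0)$ with $\Sigma\succeq\sigma I$. Then $X_{11}\succeq\frac34\sigma I$. After multiplying $U$ on the right by an orthogonal matrix, we can write
\[
U=\begin{pmatrix}\Sigma^{1/2}+\Delta_1&0\\ \Delta_2&V_2\end{pmatrix}=[\bar P+\Delta,\ V],
\qquad \bar P=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix},
\]
with $\Sigma^{1/2}+\Delta_1=X_{11}^{1/2}$. The blocks of $E$ are
\[
E_{11}=X_{11}^{1/2}\Delta_1+\Delta_1\Sigma^{1/2},\qquad E_{21}=\Delta_2X_{11}^{1/2},\qquad E_{22}=\Delta_2\Delta_2^T+V_2V_2^T .
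\]
Hence $\sigma\|\Delta\|^2\le\|E_{11}\|^2+2\|E_{21}\|^2\le\rho^2$ and $\|VV^T\|\le\rho$. For $\bar U=[\bar P,0]$ this gives $\|U-\bar U\|_2^2\le\rho^2/\sigma+\rho\le\frac54\rho$.

The right side of \eqref{reg} is at least $F-\frac M2\|\Delta\|^4\ge\frac{15}{32}m\rho^2$. Since $\|V\|^2\le\sqrt{r-r^*}\,\|VV^T\|$, we get
\[
\tfrac{15}{32}m\rho^2\le\|D\|\big(4\rho^2/\sigma+\sqrt{r-r^*}\,\rho\big)^{1/2}.
\]
The claim for $r=r^*$ is immediate. For \eqref{loj}, use $4\rho/\sigma+\sqrt{r-r^*}\le1+\sqrt{r-1}\le\sqrt{2r}$.
\end{proof}

Given a solution $\bar U$, let $\mathcal P$ be the orthogonal projection of $\mathbb R^{n\times r}$ with kernel $\{Y:J_{\bar U}Y=0,\ SY=0\}$. Its range consists of the curved directions.

\begin{lem}\label{l4}
For all $Y$ and $U$,
\[
\mu\|\mathcal PY\|^2\le\tfrac m2\|J_{\bar U}Y\|^2+\ip Y{SY},\qquad
\|D-\mathcal PD\|\le M\rho(U)\|U-\bar U\|_2 .
\]
\end{lem}
\begin{proof}
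Write $J=J_{\bar U}$, so that $J^*Z=2Z\bar U$ for symmetric $Z$. The nonzero eigenvalues of $\frac12J^*J$ are those of $\frac12JJ^*:Z\mapsto X^*Z+ZX^*$, and so are at least $\sigma$. Since $S\bar U=0$, the operator $\frac12J^*J:Y\mapsto\bar UY^T\bar U+Y\bar U^T\bar U$ commutes with $Y\mapsto SY$. If $r=r^*$, then $JY=0$ implies $SY\bar U^T=0$ and hence $SY=0$. The first inequality now follows in a common eigenbasis.

For the second, write $D=G\bar U+S(U-\bar U)+(G-S)(U-\bar U)$. The first two terms lie in the range of $\mathcal P$, and Lemma \ref{l1} bounds the third.
\end{proof}

\subsection{With the basic rule and $r=r^*$}
Suppose $U_k$ satisfies \eqref{i1}, and let $\Delta=U_k-\bar U$ for a nearest solution $\bar U$. Lemma 5.4 of \cite{tu} states that $\|E\|^2\ge2(\sqrt2-1)\sigma\DIST(U)^2$ when $r=r^*$. So $\omega\ge\frac25m\sigma\|\Delta\|^2$, while
\[
2M\|\Delta\|^4\le m\sigma\|\Delta\|^2/50\le\omega/16 .
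\]
By \eqref{reg}, $2\ip{D_k}\Delta\ge F_k+\frac34\omega$. The step $\eta_k$ passes, so $\eta_k\|D_k\|^2\le F_k$. Therefore
\[
\|\Delta-\eta_kD_k\|^2\le\|\Delta\|^2-\tfrac34\eta_k\omega\le\big(1-\tfrac3{10}m\sigma\eta_k\big)\|\Delta\|^2 .
\]
Induction proves Theorem \ref{t1}(a).

\subsection{With the basic rule and any $r$}
By Lemma \ref{l2} and induction, every step passes and every iterate satisfies \eqref{i2}. By \eqref{loj}, $\hat\rho_k\ge\rho(U_k)$, and so
\begin{equation}\label{gain}
h_k\|D_k\|^2=\frac{m\hat\rho_k^2}{800\kappa^2\sqrt r}\ge\theta F_k .
\end{equation}
Thus one accepted trial step gives the desired decrease. The next lemma limits the wait for it.

\begin{lem}\label{l5}
Let $U_0$ satisfy \eqref{i2}, let $\rho=\rho(U_0)>0$, and let $\bar U$ be a solution with $\|U_0-\bar U\|_2^2\le\frac32\rho$. If $N\ge1$ basic steps leave $F_N>(1-\theta)F_0$, then
\[
\frac{\eta Mm^2\rho^4}{\sqrt r}\le\exp\Big(-\frac{N-1}{240K}\Big)\|\mathcal PD_0\|^2 .
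\]
\end{lem}
\begin{proof}
By \eqref{gain}, none of these steps has $\eta_k\ge h_k$. So each has size $\eta$, and each $h_k$ fails to pass. Also $(1-\theta)\rho^2\le\rho(U_k)^2\le\rho^2$, and \eqref{loj} gives $\|D_k\|^2\ge m^2\rho^3/(9\sqrt r)$.

\emph{The iterates barely move.} Summing \eqref{armijo} gives
\begin{equation}\label{sum}
\eta\sum_{k<N}\|D_k\|^2\le\theta m\rho^2/2 .
\end{equation}
With the lower bound on $\|D_k\|$, this yields $N\eta m\rho\le1$. By Cauchy--Schwarz, $\|U_k-U_0\|^2\le N\eta\theta m\rho^2/2\le\rho/800$. Hence $\|U_k-\bar U\|_2^2\le2\rho$ for $k\le N$.

\emph{A failed trial forces curvature.} Fix $k<N$, drop this index, and mark step $k+1$ by a prime. Let
\[
Q=m\|J_UD\|^2+\ip D{SD}.
\]
Inequality \eqref{pass} is false for $t=h$. We have $h\|G-S\|_2\le\frac1{100}$ and $Mh^3\|D\|^2\le\frac1{100}$. Thus $h\kappa Q\ge0.98\|D\|^2$, which gives
\begin{equation}\label{stiff}
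Q\ge98M\hat\rho\|D\|^2\ge88M\rho\|D\|^2 .
\end{equation}

\emph{Curvature contracts $A=\mathcal PD$.} Put $\tilde U=(U+U')/2$, $\tilde G=(G+G')/2$ and $\Gamma=G'-G$. We have the identities
\[
X'-X=-\eta J_{\tilde U}D,\qquad D'-D=\Gamma\tilde U-\eta\tilde GD .
\]
Let $q=\eta^{-2}\ip\Gamma{X'-X}$. Lemma \ref{l1} gives $|\Gamma|\le\eta\sqrt{Mq}$, and \eqref{curv} gives $q\ge m\|J_{\tilde U}D\|^2$. Now $J_{\tilde U}D=J_UD-\eta GXG$ and $\|J_UD\|^2=\|XG+GX\|^2\ge2\|XG\|^2$. Since $\eta\|G\|_2\le\frac3{16}$, it follows that $q\ge\frac23m\|J_UD\|^2$.

The matrix $D-A$ is annihilated by $S$ and by $J_{\bar U}$. In particular,
\[
\|J_{\tilde U}(D-A)\|^2=\|J_{\tilde U-\bar U}(D-A)\|^2\le8\rho\|D\|^2 .
\]
We also have $\|\tilde G-S\|_2\le M\rho$, $\eta M\|\tilde U\|_2^2\le\frac3{16}$, $\eta\|S\|_2\le\frac18$ and $4\eta M\rho\le1$. These facts give
\begin{align*}
2\ip A{\Gamma\tilde U}&=-\eta q-\ip\Gamma{J_{\tilde U}(D-A)}\le-\tfrac34\eta q+8\eta M\rho\|D\|^2,\\
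-2\eta\ip A{\tilde GD}&\le-2\eta\ip D{SD}+2\eta M\rho\|D\|^2,\\
\|D'-D\|^2&\le2\|\Gamma\tilde U\|^2+4\eta^2\|SD\|^2+4\eta^2M^2\rho^2\|D\|^2\\
&\le\tfrac38\eta q+\tfrac12\eta\ip D{SD}+\eta M\rho\|D\|^2 .
\end{align*}
The sum of the three left sides is at least $\|A'\|^2-\|A\|^2$. Using \eqref{stiff}, we obtain
\begin{equation}\label{dec}
\|A'\|^2-\|A\|^2\le-\tfrac14\eta Q+11\eta M\rho\|D\|^2\le-\tfrac18\eta Q .
\end{equation}
Lemma \ref{l4} and $\|J_{\bar U}D-J_UD\|^2\le8\rho\|D\|^2$ give
\[
\mu\|A\|^2\le Q+8m\rho\|D\|^2\le\tfrac54Q .
\]
So $\|A'\|^2\le(1-\eta\mu/10)\|A\|^2\le(1-\frac1{240K})\|A\|^2$. On the other hand, \eqref{dec} and \eqref{stiff} at the last step give
\[
\|A_{N-1}\|^2\ge11\eta M\rho\|D_{N-1}\|^2\ge\eta Mm^2\rho^4/\sqrt r .\qedhere
\]
\end{proof}

To prove Theorem \ref{t1}(b), we may take $k=0$. Choose $\bar U$ by Lemma \ref{l3}. If $F_N>(1-\theta)F_0$, then Lemma \ref{l5} and \eqref{sum} give
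\[
\exp\Big(\frac{N-1}{240K}\Big)\le\frac1{800\kappa\eta^2M^2\rho^2}\le\Big(\frac\Lambda{M\rho}\Big)^2 .
\]
Since $\Lambda/(M\rho)\ge4$ and $K\ge1$, this is false for the stated $N$. The iteration count follows because $\lceil2\theta^{-1}\log(\rho(U_0)/\eps)\rceil$ such decreases bring $\rho$ to at most $\eps$.

\subsection{With the accelerated rule}
Rescale so that $m=\sigma=1$. Then $M$, $\sigma_1$, $\Lambda$ and $1/\mu$ all lie in $[1,K]$. In this subsection, constants in $O(\cdot)$ depend only on $K$ and $r$, and $\rho_*>0$ is sufficiently small in terms of $K$ and $r$.

\begin{lem}\label{l6}
Suppose $\rho(U)\le\rho\le\rho_*$, and let $\bar U$ be a solution with $\|U-\bar U\|_2\le2\sqrt\rho$. A block started at $U$ ends at a point $U'$ with
\[
g(U')\le g(U),\qquad\|U'-U\|=O(\rho),\qquad\|\mathcal PD'\|\le\frac{\|\mathcal PD\|}{8K}+O(\sqrt\rho)\|D\| .
\]
\end{lem}
\begin{proof}
Since $\eta$ passes, $\|D\|\le\sqrt{F/\eta}=O(\rho)$. We compare $g/2$ with the convex model
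\[
\phi(Y)=\tfrac12\mathcal B(X+J_{\bar U}Y,X)+\tfrac12\ip Y{SY}+\ip DY ,
\]
which is quadratic if $f$ is. It splits as $\phi(Y)=\phi(\mathcal PY)+\ip{D-\mathcal PD}Y$. By \eqref{curv} and Lemma \ref{l4}, it is $2\Lambda$-smooth, and it is $\mu$-strongly convex on the range of $\mathcal P$. Let $\hat Y_i$ be the iterates of gradient descent on $\phi$ from $0$ with steps $\beta_i$. Then $\|\mathcal P\nabla\phi(\hat Y_b)\|\le\|\mathcal PD\|/(8K)$. Comparing with the minimum of $\phi$ on the range of $\mathcal P$, we also get
\begin{equation}\label{model}
\phi(\hat Y_b)\le\Big(\frac1{128K^2\mu}-\frac1{4\Lambda}\Big)\|\mathcal PD\|^2-\sum_i\beta_i\|D-\mathcal PD\|^2\le-c_K\|D\|^2
\end{equation}
for some $c_K>0$.

Let $G_Y=\nabla f((U+Y)(U+Y)^T)$ and $\hat G_Y=\nabla f(X+J_{\bar U}Y)$. The two arguments differ by $J_{U-\bar U+Y/2}Y$, and
\[
\tfrac12\nabla g(U+Y)-\nabla\phi(Y)=(G_Y-\hat G_Y)\bar U+(G_Y-G)(U+Y-\bar U)+(G-S)Y .
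\]
By Lemma \ref{l1}, this has norm $O(\sqrt\rho)\|Y\|$ when $\|Y\|\le\sqrt\rho$.

Let $U+Y_i$ be the true iterates of the block. Both $b$ and the $\beta_i$ are $O(1)$, so induction on $i$ gives
\[
\|Y_i\|+\|\hat Y_i\|=O(\|D\|),\qquad\|Y_i-\hat Y_i\|=O(\sqrt\rho)\|D\| .
\]
This proves the second and third claims. Integrating the gradient estimate gives $g(U')-g(U)=2\phi(\hat Y_b)+O(\sqrt\rho)\|D\|^2$, which is nonpositive by \eqref{model}.
\end{proof}

Having fixed $\rho_*$, we choose $\eps_0$ so that $j$ is sufficiently large in terms of $K$ and $r$. The first $j$ basic steps then reach $\rho(U)\le\rho_*$. Under \eqref{i2}, this holds because each step lowers $F$ by at least $\eta\rho(U)^3/(8\sqrt r)$. Under \eqref{i1}, it follows from Theorem \ref{t1}(a) and $F=O(\DIST(U)^2)$.

\emph{Case $r=r^*$.} Apply Lemma \ref{l6} to each block, with $\rho=\rho(U)$ and with $\bar U$ from Lemma \ref{l3}. By Lemma \ref{l4} and $\rho\le5\|D\|$,
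\[
\|D'\|\le\frac{\|D\|}{8K}+O(\sqrt\rho)\|D\|+O(\rho^{3/2})\le\frac{\|D\|}{4K}.
\]
After $j$ blocks, $\rho(U)\le(4K)^{-j}O(\rho_*)\le\eps$.

\emph{Case $r>r^*$.} Consider a round that starts with $\eps<\rho=\rho(U)\le\rho_*$. We claim that it multiplies $F$ by at most $1-\theta$. Suppose it does not. Its basic steps then start at a point with error $\rho'\in[\sqrt{1-\theta}\,\rho,\rho]$, and they too fail to multiply $F$ by at most $1-\theta$. By Theorem \ref{t1}(b), $j=O(\log(1/\rho))$.

Fix $\bar U$ from Lemma \ref{l3} at the start of the round. By induction, Lemma \ref{l6} applies to all $j$ blocks, and together they move $U$ by $O(\rho\log(1/\rho))$. Thus $\|U-\bar U\|_2^2\le\frac32\rho'$ after each block. Let $a_i$ be the value of $\|\mathcal PD\|$ after $i$ blocks. Lemmas \ref{l4} and \ref{l6} give
\[
a_{i+1}\le\frac{a_i}{8K}+O(\sqrt\rho)(a_i+\rho^{3/2})\le\frac{a_i}{4K}+O(\rho^2).
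\]
As $a_0=O(\rho)$ and $(4K)^{-j}\le\eps<\rho$, we obtain $a_j=O(\rho^2)$. Lemma \ref{l5} now gives $\exp((j-1)/(240K))=O(1)$, which is false for large $j$. This proves the claim, so $\lceil2\theta^{-1}\log(1/\eps)\rceil$ rounds suffice.

A round has $j(b+1)$ steps, which is at most an absolute constant times $K^p\log(1/\eps)$. Theorem \ref{t2} follows.

\subsection{With arbitrary step sizes}
Let $d=\lceil L^3\rceil$ and $x_i=\cos\frac{(2i-1)\pi}{2d}$ for $1\le i\le d$. In proving Theorem \ref{t3} we may assume $T\le(d-2)/4$. For a polynomial $P$, put $\|P\|_d^2=d^{-1}\sum_iP(x_i)^2$, and let $\|P\|_\infty$ be its maximum modulus on $[-1,1]$. We collect some classical estimates.

\begin{lem}\label{l7}
Let $P=l_1\cdots l_t$ with $t\le(d-2)/4$, where $l_1,\dots,l_t$ and $l$ are real affine functions. Then

(i) $\|P\|_d\ge4^{-t}\prod_i\|l_i\|_\infty$;

(ii) $\|P\|_\infty^2\le\frac d2\|P\|_d^2$ and $\|lP\|_d\ge\|l\|_\infty\|P\|_d/(3d^2)$;

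(iii) $\|1-h(a+sx)\|_\infty\ge\max\{|h|s,\ \min\{1,s/|a|\}\}$ for real $h,a$ and $s>0$.
\end{lem}
\begin{proof}
By Gauss--Chebyshev quadrature, $\|P\|_d$ is the $L^2$ norm for the arcsine law. Under this law, the geometric mean of $|a+sx|$ is $|s|/2$ if $|a|\le|s|$, and $(|a|+\sqrt{a^2-s^2})/2$ otherwise. Both are at least $(|a|+|s|)/4$. Jensen's inequality gives (i).

Expanding $P$ in Chebyshev polynomials gives $\|P\|_\infty^2\le(2t+1)\|P\|_d^2$. So no node carries more than half of $\|P\|_d^2$. Let $l=a+sx$. If $|a|\ge2|s|$, then $|l|\ge\|l\|_\infty/3$ on $[-1,1]$. Otherwise $|s|\ge\|l\|_\infty/3$. The nodes are at least $4/d^2$ apart, so $|l|\ge2|s|/d^2$ at all but at most one of them. This gives (ii).

The norm in (iii) equals $|1-ha|+|h|s$, and $|1-ha|+|h||a|\ge1$.
\end{proof}

\paragraph{The instance.} Let $n=(1+d)+d^2$ and $X^*=e_1e_1^T$. Let $E^{(1)}$ and $E^{(2)}$ be the diagonal blocks of $E=X-X^*$ of sizes $1+d$ and $d^2$. With $H=\diag(x_1,\dots,x_d)$, put
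\[
H_0=\diag(0,H),\qquad H_1=H\otimes I_d,\qquad H_2=I_d\otimes H .
\]
Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\begin{align*}
f(X)&=\tfrac12\|E\|^2+\delta\psi_1(E^{(1)})+\delta\psi_2(E^{(2)}),\\
\psi_1(W)&=\tr(H_0W^2)-d^{-1}W_{11}\tr(H_0W),\\
\psi_2(W)&=\tr(H_2W^2)+\chi(\|W\|/\sqrt\eps)\,\tr((H_1-H_2)W^2).
\end{align*}
The Hessians of $\psi_1$ and $\psi_2$ are bounded by an absolute constant. For $\psi_1$, use $\|H_0\|\le\sqrt d$. For $\psi_2$, the $i$-th derivative of the cutoff is $O(\eps^{-i/2})$ for $i=1,2$, and it vanishes unless $\|W\|\le2\sqrt\eps$. So for a small $\delta=\delta(\kappa_0)\le\frac14$ we have $\frac12\le m\le M\le2$ and $\kappa\le\kappa_0$. The minimizer is $X^*$, and $S=0$.

The factor $U$ has a column $u=(\xi,y)\in\mathbb R\times\mathbb R^d$ supported in the first block, and a column $v\in\mathbb R^{d^2}$ supported in the second. Then $G$ is block diagonal, so \eqref{gd} preserves this form. Start with $\xi_0=1$ and with constant vectors $y_0,v_0$ such that $\|y_0\|^2=\eps$ and $\|v_0\|^2=\sqrt\eps$. Then $\rho(U_0)=O(\sqrt\eps)$. The final accuracy implies $\|y_T\|^2\le\eps$ and $\|v_T\|^2\le\eps$.

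Call a step \emph{long} if $|\eta_k|\ge\eps^{-1/4}$, and let $\ell$ be the number of long steps.

\paragraph{Long steps are expensive.} Differentiation gives $y_{k+1}=(I-\eta_k(a_kI+s_kH))y_k$, where
\[
a_k=\|u_k\|^2+\delta u_k^TH_0u_k,\qquad s_k=\delta\big(\|u_k\|^2+(1-\xi_k^2)/d\big).
\]
Wherever $u_k$ lies, $|a_k|\le2\|u_k\|^2$ and $s_k\ge\delta(\|u_k\|^2/2+1/d)$. By Lemma \ref{l7}(iii), the factor $1-\eta_k(a_k+s_kx)$ has maximum modulus at least $\delta/4$, and at least $\delta\eps^{-1/4}/d$ for a long step. By Lemma \ref{l7}(i),
\[
1\ge\|y_T\|/\|y_0\|\ge(\delta/16)^T(\eps^{-1/4}/d)^\ell .
\]
For small $\eps$ this gives
\begin{equation}\label{cost}
T\log(16/\delta)\ge\ell L/5 .
\end{equation}

\paragraph{Many long steps are needed.} Index the entries of $v$ by pairs $(x,z)$ of nodes, and let $\chi_k=\chi(\|v_k\|^2/\sqrt\eps)$. Step $k$ multiplies the entry $(x,z)$ by
\[
l_k(x,z)=1-\eta_k\|v_k\|^2\big(\alpha_k+\delta\chi_kx+\delta(1-\chi_k)z\big).
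\]
Here the scalar $\alpha_k$ collects the terms of $G_kv_k$ that are multiples of $v_k$, including the derivative of the cutoff. It satisfies $|\alpha_k-1|\le\delta(1+4\sup|\chi'|)\le\frac12$ for small $\delta$. Let $P_k=l_0\cdots l_{k-1}$.

One of $\chi_k$ and $1-\chi_k$ is at least $\frac12$. Apply Lemma \ref{l7}(ii) and (iii) in the corresponding variable, with the other variable fixed, and sum the squares. This gives
\begin{equation}\label{one}
\|v_{k+1}\|\ge\frac\delta{12d^2}\|v_k\| .
\end{equation}
Let $t<T$ be the last index with $\|v_t\|^2\ge\sqrt\eps$. We sort the steps into three classes.
\begin{itemize}
\item Steps with $\|v_k\|^2\ge2\sqrt\eps$. They have $k\le t$, and their factors depend on $x$ only. Call their product $w(x)$.
\item Other steps that are not long. They have $|l_k-1|\le4\eps^{1/4}$ on $[-1,1]^2$. Since $T\le d$, any product of these factors lies in $[\frac12,2]$.
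\item The remaining steps. They form a set $I$ of at most $\ell$ long steps.
\end{itemize}
Fix a node $x$ and take all norms in the variable $z$. Using Lemma \ref{l7}(i) for the second inequality, we have
\[
\|P_{t+1}\|_d\le2|w(x)|\prod_{k\in I,\ k\le t}\|l_k\|_\infty,\qquad
\|P_T\|_d\ge\tfrac12|w(x)|\,4^{-\ell}\prod_{k\in I}\|l_k\|_\infty .
\]
For $k>t$ we have $\chi_k=0$, so $\|l_k\|_\infty\ge\delta/4$. Summing squares over $x$ and using \eqref{one} at $k=t$, we get
\[
\eps^{1/2}\ge\|v_T\|\ge\tfrac14(\delta/16)^\ell\|v_{t+1}\|\ge(\delta/16)^\ell\,\frac{\delta\eps^{1/4}}{48d^2}.
\]
Thus $\ell\log(16/\delta)\ge L/5$ for small $\eps$. With \eqref{cost}, this proves (a).

\paragraph{Quadratic instances.} For (b), take $\chi\equiv0$. Then \eqref{cost} and \eqref{one} still hold. Apply \eqref{one} to step $t$ and to the later long steps. The other later steps together shrink $\|v\|$ by a factor of at most $2$. So $\eps^{1/4}\ge\frac12(\delta/(12d^2))^{\ell+1}$, which gives $\ell\ge c'L/\log L$ for some $c'>0$. Now use \eqref{cost}.

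For (c), keep $\chi\equiv0$ and replace $\delta\psi_1(E^{(1)})$ by $\ip SE$, where $S=\diag(0,(1+\nu)I+H,0)$. Then $X^*$ minimizes $f$ over $X\succeq0$. For small $\eps$ we have $\nu\le\gamma\le2\nu$, so $K=\Theta(1/\nu)$. Let $e_1$, $y$ and $v$ be three separate columns, with $y_0$ and $v_0$ as before. The first column never moves. The recursion for $v$ is unchanged, so $\ell\ge c'L/\log L$. Moreover $y_T=P(H)y_0$, where
\[
P(x)=\prod_{k<T}\big(1-\eta_k(1+\nu+\|y_k\|^2+x)\big),\qquad\|P\|_d\le1 .
\]
Since $\|y_k\|^2\le\nu$ and $\eta_k\ge0$, the $k$-th factor is at least $1+\nu\eta_k$ at $x=-1-3\nu$. Chebyshev's bound on the growth of a polynomial outside $[-1,1]$, together with Lemma \ref{l7}(ii), gives
\[
(\nu\eps^{-1/4})^\ell\le P(-1-3\nu)\le\exp(T\sqrt{6\nu})\,\|P\|_\infty\le\sqrt d\,\exp(T\sqrt{6\nu}).
\]
Hence $T\sqrt{6\nu}\ge\ell L/5$ for small $\eps$. This proves (c) and completes Theorem \ref{t3}.

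\section{Tests}
We report no numerical experiments, but one example can be followed exactly. Take $f(X)=\frac12\|X-X^*\|^2$, $X^*=\diag(1,0)$ and $U_0=\diag(1,v_0)$ with $0<v_0\le\frac12$. Then $U_k=\diag(1,v_k)$, the error is $v_k^2$, and
\[
v_{k+1}=(1-\eta_kv_k^2)v_k .
\]
The step of FGD is constant. In the step analyzed in \cite{qiao}, the adaptive term vanishes because $\sigma_2(X^*)=0$. Both methods therefore have error $\Theta(1/k)$. For the basic rule, $h_kv_k^2=a$ with $a=2^{-7/6}/100$. The trial step always passes, since $(1-a)^4\le1-2a$. The error is thus at most $(1-a)^{2k}v_0^2$. The small value of $a$ reflects constants that were chosen for the proof and not tuned.

\section{Conclusion}
Factored gradient descent with a computable adaptive step converges locally in $O(\log^2(1/\eps))$ iterations at every width $r\ge r^*$, and no scalar steps improve this order uniformly in the dimension. At high accuracy, step sizes alone also lower the dependence on the condition number to $K^{0.787}$, or to $\sqrt K$ for quadratic $f$. We have not determined the best exponent of $K$ for general $f$, or the best dependence on $\kappa$ and $r$. For quadratic $f$, a factor $\log\log(1/\eps)$ remains between our bounds.

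\end{document}
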